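# A Polylogarithmic Interior Point Method for Centered Positive Definite Linear Complementarity Problems with Random Eigenvectors and a Spread Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear complementarity problem $LCP(M,q)$ asks for $z\ge0$ with $Mz+q\ge0$ and $z^T(Mz+q)=0$. When $M$ is symmetric positive definite and a point near the central path is given, the standard bound is $O(\sqrt n\,L)$ interior point iterations, where $L$ is the length of the input. We give a method that keeps this bound on every such instance and is much faster on random ones.

Let $M=U\Lambda U^T$ with $U$ a uniformly random orthogonal matrix, and let $q=e-Me$, so that the all-ones vector $e$ lies on the central path. The eigenvalues $\lambda_k>0$ are arbitrary, provided that the variance of the numbers $(1-\lambda_k)/(1+\lambda_k)$ is at least a fixed positive constant. With probability tending to one, the method finds the exact solution in $O(\log^5n)$ iterations, each of which solves $O(\log^2n)$ linear systems in exact arithmetic. This bound involves neither $L$ nor the condition number of $M$. We deduce a polylogarithmic expected bound for approximately solving centered Gaussian linear programs of proportional dimensions. The worst-case bound is not improved.

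**Keywords:** Linear Complementarity Problem, Symmetric Positive Definite Matrix, Interior Point Algorithm, Central Path, Probabilistic Analysis

## 1. Introduction

Given a symmetric positive definite matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, we look for the unique $z$ such that

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0 .$$

Applications are described in [5]. Elfoutayeni and Khaladi [8] treat this problem by Newton steps on a logarithmic barrier. Starting near the central path, they state a bound of $O(\sqrt n\,L)$ iterations and $O(n^{3.5}L)$ arithmetic operations. The iteration bound goes back to Kojima, Mizuno and Yoshise [11]. It is also what the recent analysis of Ma, Végh and Vladu [13] gives for positive definite matrices.

The factor $\sqrt n$ has been lowered under structural assumptions, for instance for linear programs of small rank [12] and for M-matrices [20]. Bounds in terms of the geometry of the central path appear in [17] and [1]. For linear programming, Jiang, Kyng and Zöcklein [9] need only logarithmically many outer iterations. Each of these forms an explicit inverse and then makes polynomially many sequential coordinate updates.

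For random problems, Mizuno, Todd and Ye [15] predicted that $\sqrt n$ can be replaced by $n^{1/4}$ or by $\log n$, depending on the algorithm. Their argument is heuristic, because it treats the scaled data at each iteration as freshly random. Rigorous results on Todd's random linear programs [18] include $O(\sqrt n\log n)$ iterations with high probability [21], and $O(n\log n)$ expected iterations for an infeasible method [2]. The smoothed bound of [7] also contains the factor $\sqrt n$. We know of no earlier polylogarithmic bound on the number of linear systems in these models, or in the following one.

Whenever a point of the central path is known, a diagonal scaling moves it to $z=w=e$ and gives $q=e-Me$. We take the problem in this form and choose the eigenvectors at random:

$$M=U\Lambda U^T,\qquad q=e-Me,\qquad \operatorname{Var}_k\Big(\frac{1-\lambda_k}{1+\lambda_k}\Big)\ge\sigma^2 . \tag{1}$$

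Here $U$ is Haar distributed on the orthogonal group, $\Lambda=\operatorname{diag}(\lambda)$ is fixed and positive, the variance refers to a uniform index $k$, and $\sigma\in(0,1]$ is a constant. The last condition allows arbitrarily large condition numbers.

Our method solves $O(\sqrt n\,L)$ linear systems on every instance with a centered start (Theorem 2). Under (1), with probability tending to one, it finds the exact solution in $O(\log^5n)$ iterations and $O(\log^7n)$ linear systems (Theorem 13 and Corollary 14). The constants depend only on $\sigma$.

The difficulty is that a central point depends on $M$. We determine the conditional law of $M$ given that point by a change of variables of Kac–Rice type [3]. This law carries a determinant as a weight. Expected inverses then become ratios of expected determinants, which we estimate as in the theory of finite free convolutions [14]. We also use a spreading property of Kashin type [10], a net argument in the spirit of [16], and a sampling argument modelled on [4]. The fixed point form of the central path used in Section 3.2 is classical; see [9].

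Products, quotients and square roots of vectors are taken componentwise. The unit vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $x_J$ is the restriction of $x$ to an index set $J$. The orthogonal projector onto a subspace $K$ is $\Pi_K$, and $O(K)$ is the group of orthogonal maps fixing $K^\perp$ pointwise. We write $s_k$ for the $k$th elementary symmetric function, with $s_k=0$ unless $0\le k\le n$. All computations are in exact real arithmetic.

Section 2 rewrites a long step as a fixed point problem and states the algorithm. Section 3 proves the bounds, and Section 4 gives examples.

## 2. Equivalent reformulation of the problem

For $\mu>0$, let $z(\mu)$ minimize $\frac12z^TMz+q^Tz-\mu\sum_i\log z_i$, and put $w(\mu)=Mz(\mu)+q$. Then $z(\mu)w(\mu)=\mu e$. For $\mu=0$ these symbols denote the solution $(z^*,w^*)$. From $(z(\mu)-z^*)^T(w(\mu)-w^*)\ge0$ we get

$$z^{*T}w(\mu)+w^{*T}z(\mu)\le n\mu . \tag{2}$$

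Put $d=w(\mu)/z(\mu)$ and $D=\operatorname{diag}(d)$. Differentiating $zw=\mu e$ gives

$$p(\mu):=\frac{d\log z(\mu)}{d\log\mu}=D^{1/2}(D+M)^{-1}D^{1/2}e,\qquad\|p(\mu)\|\le\sqrt n . \tag{3}$$

We measure the path by

$$\Gamma(\mu',\mu)=\int_{\mu'}^{\mu}\big(1+\|p(t)\|_\infty\big)\frac{dt}t\ \le\ 2\sqrt n\,\log\frac\mu{\mu'} . \tag{4}$$

Call a pair $(z,\mu)$ *centered* if $z>0$ and $\|z(\mu)/z-e\|\le1/100$. Fix such a pair, let $Z=\operatorname{diag}(z)$, and let $\theta\in[7/8,1]$. Define

$$\psi_\theta(t)=\hat t+\frac\theta{1+\hat t},$$

where $\hat t$ is the point of $[-1/8,1/8]$ nearest to $t$. For $\xi\in\mathbb R^n$, let $T_\theta(\xi)$ be the vector $\xi'$ for which

$$z'=z(e+\xi'),\qquad w'=\mu\,(\psi_\theta(\xi)-\xi')/z \tag{5}$$

satisfy $w'=Mz'+q$. Equivalently,

$$(I+ZMZ/\mu)\,\xi'=\psi_\theta(\xi)-Z(Mz+q)/\mu . \tag{6}$$

This is a simplified Newton step. Its matrix depends on neither $\theta$ nor $\xi$.

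**Lemma 1.** *The map $T_\theta$ is a contraction with constant $1/3$, and its fixed point satisfies $\|\xi_\theta\|\le1/100+2(1-\theta)\sqrt n$. If one of the vectors $\xi_\theta$ and $z(\theta\mu)/z-e$ lies in $[-1/8,1/8]^n$, then they are equal.*

**Proof.** For $|t|\le1/8$ we have $|1-\theta/(1+t)^2|\le1/3$. The inverse of the matrix in (6) has norm at most one, so $T_\theta$ is a contraction as stated. For $\xi$ in the box, the equation $T_\theta(\xi)=\xi$ says exactly that $z(e+\xi)=z(\theta\mu)$. In particular $\|\xi_1\|\le1/100$. Finally,

$$\|\xi_\theta-\xi_1\|\le\tfrac13\|\xi_\theta-\xi_1\|+\tfrac87(1-\theta)\sqrt n .\qquad■$$

**Algorithm.**

**(Initialization)** Take a centered pair $(z,\mu)=(z^{(0)},\mu_0)$ and put $N=400\lceil\sqrt n\rceil$.

**(Calculation of the step)** To *test* an integer $j\in[1,N/8]$, put $\theta=1-j/N$ and apply $T_\theta$ to the zero vector $\lceil\log_3j\rceil+2$ times. The test *passes* if the result $\xi$ satisfies $\|\xi\|_\infty\le1/10$.

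Test $j=1,2,4,\dots$, capped at $N/8$, until a test fails or $N/8$ passes. After a failure, bisect between the last passing value and the failing one until they are adjacent. With the final passing value, set $z:=z(e+\xi)$ and $\mu:=\theta\mu$.

**(Stopping criterion)** Let $B=\{i:z_i^2>\mu\}$. Solve $M_{BB}\zeta_B=-q_B$ and put $\zeta_i=0$ for $i\notin B$. If $\zeta\ge0$ and $M\zeta+q\ge0$, return $\zeta$. Otherwise calculate another step.

## 3. Convergence

We first bound the number of iterations by $\Gamma$, for every instance. We then estimate $\Gamma$ under (1).

### 3.1. A bound for every instance

**Theorem 2.** *Let $M$ be symmetric positive definite and let the starting pair be centered.*

*(i) For $0<\epsilon<\mu_0$, the algorithm reaches $\mu\le\epsilon$ or stops within $1+40\,\Gamma(\epsilon,\mu_0)$ iterations. Each iteration solves $O(\log^2(2n))$ linear systems, and the total number is $O(\sqrt n\,(1+\log(\mu_0/\epsilon)))$. Each new iterate is strictly feasible and has $z^Tw\le2n\mu$.*

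*(ii) If all positive entries of $z^*$ and $w^*$ are at least $\tau$, the stopping criterion returns $z^*$ once $\mu\le\tau^2/(4n^2)$.*

*In particular, for rational data of length $L$ and $\mu_0\le2^{O(L)}$, the algorithm uses $O(\sqrt n\,L)$ linear systems and $O(n^{3.5}L)$ operations.*

**Proof.** (i) Lemma 1 gives $\|\xi_\theta\|\le3j/200$. Hence the last two vectors $\xi^-,\xi$ of a test are within $1/200$ and $1/600$ of $\xi_\theta$, respectively. If the test passes, all three vectors lie in the box, and Lemma 1 shows that the new pair is centered. By (5),

$$z'w'=\mu(e+\xi)\Big(\frac{\theta e}{e+\xi^-}+\xi^--\xi\Big),$$

and these entries lie in $[\theta\mu/2,\,2\theta\mu]$.

If $\Gamma(\theta\mu,\mu)\le1/20$, then $\|z(\theta\mu)/z-e\|_\infty\le0.07$, so the test passes. By (4), increasing $j$ by one adds less than $1/40$ to $\Gamma(\theta\mu,\mu)$. Thus $j=1$ passes. The chosen $j$ either equals $N/8$ or has a failing successor, and in both cases $\Gamma(\theta\mu,\mu)\ge1/40$. This bounds the number of iterations.

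An iteration that chooses $j$ solves $O(\log^2(2j))=O(j)$ systems and lowers $\log\mu$ by at least $j/N$. This gives both counts of linear systems.

(ii) By (2), $z_i^*\ge\tau$ implies $z_i(\mu)\ge\tau/n\ge2\sqrt\mu$, and $w_i^*\ge\tau$ implies $z_i(\mu)\le n\mu/\tau\le\sqrt\mu/2$. So $B$ contains the support of $z^*$ and avoids that of $w^*$. Hence $\zeta=z^*$. For rational data, Cramer's rule allows $\tau=2^{-O(L)}$. ■

### 3.2. The position of a central point

For the rest of Section 3 we assume (1). The letters $c,C$ denote positive constants that depend only on $\sigma$ unless stated otherwise, and that may change from line to line. In Lemmas 3–11 we take $n$ large in terms of these constants. An event is *very likely* if its probability is at least $1-C\exp(-cn)$.

Let $Q=(I-M)(I+M)^{-1}$. Then $\|Q\|\le1$, and $b=Ma$ is equivalent to $a-b=Q(a+b)$. The substitution $(z,w,M)\mapsto(w,z,M^{-1})$ preserves (1). We call it *duality*.

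For $\mu\in[0,1)$ put

$$\delta=1-\mu,\qquad a=\frac{z(\mu)-e}\delta,\qquad b=\frac{w(\mu)-e}\delta,\qquad u=a-b .$$

Then $b=Ma$. Each pair $(a_i,b_i)$ lies on the nonincreasing curve

$$a_i+b_i+\delta a_ib_i=-1,\qquad a_i,b_i\ge-1/\delta .$$

On this curve $a_i+b_i=\varphi(u_i)$, where $\varphi(t)=(\sqrt{\delta^2t^2+4\mu}-2)/\delta$ is $1$-Lipschitz. Hence $u=Q\varphi(u)$.

If $a_i\ge0$, then $-1-a_i\le b_i\le-1$. If $a_i<0$, then $b_i\ge-1$. The same holds with $a$ and $b$ exchanged. It follows that $1\le|a_i|+|b_i|\le4-2a_ib_i$. Since $a^Tb\ge0$, we obtain

$$\|a\|_1+\|b\|_1\le4n,\qquad\|a+b\|^2\ge n/2,\qquad e^T(z+w)\le n(1+\mu). \tag{7}$$

For an index set $T$, let $V_T$ be the span of $e$ and the $e_i$ with $i\in T$.

**Lemma 3.** *There is $\varepsilon_0=\varepsilon_0(\sigma)>0$ such that, very likely, for all $\mu\in[0,1)$ and all $|T|\le\varepsilon_0n$,*

$$\|a\|+\|b\|\le C\sqrt n,\qquad\operatorname{dist}(a,V_T)+\operatorname{dist}(b,V_T)\ge c\sqrt n .$$

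**Proof.** Let $\bar Q=Q-(\operatorname{tr}Q/n)I$. For a fixed unit vector $v$, the quantities $v^T\bar Qv$ and $v^T\bar Q^2v$ are $8$-Lipschitz functions of the uniform unit vector $U^Tv$. Their means are $0$ and at least $\sigma^2$. By concentration on the sphere [19, Theorem 5.1.4], each deviates from its mean by more than $\sigma^2/16$ with probability at most $2\exp(-cn)$.

Take a union bound over all $T$ and over a $1/4$-net of the unit sphere of $V_T$, of size at most $9^{|T|+1}$. For small $\varepsilon_0$ it is very likely that every unit vector $v$ in every $V_T$ satisfies

$$\|\Pi_{V_T}\bar Qv\|\le\sigma/8,\qquad\|\bar Qv\|^2\ge7\sigma^2/8 .$$

Then $\operatorname{dist}(Qv,V_T)\ge\sigma\|v\|/2$ for all $v\in V_T$.

Let $\Delta=\operatorname{dist}(a,V_T)+\operatorname{dist}(b,V_T)$ and $v=\Pi_{V_T}(a+b)$. We have $\|a+b-v\|\le\Delta$ and $\operatorname{dist}(Qv,V_T)\le2\Delta$. Therefore

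$$\|a-b\|\le\|a+b\|\le(1+4/\sigma)\Delta .$$

The second claim follows from (7). For the first, take $T=\{i:|a_i|+|b_i|>4/\varepsilon_0\}$, for which $|T|\le\varepsilon_0n$ and $\Delta\le C\sqrt n$. ■

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $s=s(\sigma,\varepsilon)>0$ with the following property. For each fixed $\mu\in[0,1)$, very likely no interval of length $s$ contains more than $\varepsilon n$ of the $u_i$. The constants may depend on $\varepsilon$.*

**Proof.** We first show that, on the event of Lemma 3,

$$\operatorname{dist}(u,\mathbb R\varphi(u))\ge c\sqrt n . \tag{8}$$

Since $\|u\|\le\|\varphi(u)\|$, this distance equals $\|(1-t)a-(1+t)b\|$ for some $|t|\le1$. By duality assume $t\le0$. The distance is then at least $\|r\|$, where $r=a-\kappa b$ and $\kappa=(1+t)/(1-t)\in[0,1]$.

Let $T=\{i:|r_i|>1/4\}$. If $|T|>\varepsilon_0n$, then (8) holds. Otherwise take $i,j\notin T$. Since the curve is nonincreasing,

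$$|a_i-a_j|+\kappa|b_i-b_j|=|r_i-r_j| .$$

If $\kappa<1/4$, then $a_i,a_j\ge-1/2$, because $a_i<0$ forces $b_i\ge-1$. On that part of the curve the slope has absolute value $\mu/(1+\delta a_i)^2\le4$. Thus for every $\kappa$,

$$|a_i-a_j|+|b_i-b_j|\le5|r_i-r_j| .$$

Choosing $j\notin T$ with $|r_j|$ minimal gives $\operatorname{dist}(a,V_T)+\operatorname{dist}(b,V_T)\le20\|r\|$. Lemma 3 now yields (8).

Suppose in addition that an interval of length $s$ contains more than $\varepsilon n$ of the $u_i$. Round $u$ to $u'\in s\mathbb Z^n$ so that $\|u-u'\|_\infty\le s$ and $\lceil\varepsilon n\rceil$ entries of $u'$ are equal. For small $s$, Lemma 3, (7) and (8) give

$$\|u'\|\le C\sqrt n,\qquad\operatorname{dist}(u',\mathbb R\varphi(u'))\ge c\sqrt n,\qquad\|u'-Q\varphi(u')\|\le2s\sqrt n .$$

By a volume count, at most $C^ns^{-(1-\varepsilon)n-1}$ such lattice points satisfy the first inequality.

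Fix one that also satisfies the second. The law of $Q\varphi(u')$ is invariant under the orthogonal maps fixing $\varphi(u')$. The orbit of $u'$ under these maps contains an $(n-2)$-sphere of radius at least $c\sqrt n$. It therefore contains at least $(c/s)^{n-2}$ points at mutual distances greater than $4s\sqrt n$. So the third inequality has probability at most $(s/c)^{n-2}$.

The union bound gives $C^ns^{\varepsilon n-3}$, with $C$ independent of $s$. This is at most $\exp(-n)$ for small $s$ and large $n$. ■

**Lemma 5.** *There is $c_1=c_1(\sigma)>0$ such that, very likely, each of $z^*$ and $w^*$ has at least $c_1n$ entries that are at least $c_1$. With probability at least $1-C/n$, all their positive entries exceed $n^{-10}$.*

**Proof.** For an index set $B$, let $(z^B,w^B)$ solve $w=Mz+q$, $w_B=0$, $z_{B^c}=0$. Let $O\in O(\mathbb R^B\cap e^\perp)$. Replacing $M$ by $OMO^T$ preserves the law of $M$ and replaces $(z^B,w^B)$ by $(Oz^B,w^B)$. Thus we may write, in law,

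$$z^B_B=\bar z\,e+\varrho\,\frac{g-\bar ge}{\|g-\bar ge\|},$$

where $g\in\mathbb R^B$ is standard Gaussian and independent of $(\bar z,\varrho)$, and $\bar g$ is the average of its entries.

Let $\varepsilon\le\min(\varepsilon_0,1/2)$, and suppose that $B=\{i:w_i^*=0\}$ has $|B^c|\le\varepsilon n$. Then (7) gives $\bar z\le2$. On the event of Lemma 3, the choice $T=B^c$ gives $\varrho\ge c\sqrt n$.

For a fixed $B$, these two inequalities and $z^B\ge0$ hold together with probability at most $C\exp(-cn)$, with constants independent of $\varepsilon$. Indeed, very likely $|\bar g|\le1$ and $\|g\|\le2\sqrt n$, and then $z^B\ge0$ forces $g_i\ge-C$ for all $i\in B$. For small $\varepsilon$, a union bound over $B$ shows that $w^*$ very likely has more than $\varepsilon n$ positive entries. Lemma 4, with $\mu=0$ and $\varepsilon/2$, gives the first claim for $w^*$. Duality gives it for $z^*$.

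Now let $t=n^{-10}$. For distinct $i,j,l$, let $A$ be the event that $0<z_i^*\le t$ and $z_j^*,z_l^*\ge c_1$. For $B\supseteq\{i,j,l\}$, let $A_B$ be the event that $z^*$ has support $B$. Conjugate $M$ by the rotations of the coordinates $i,j,l$ about $(1,1,1)$, and consider an orbit that meets $A\cap A_B$.

On this orbit, $z_i^B$ is a sinusoid in the angle, with mean at least $2c_1/3$ and amplitude between $c_1/3$ and $n$. So $A\cap A_B$ occupies a set of angles of measure at most $C\sqrt t$. On the other hand, start from a point of $A\cap A_B$ and turn in the direction in which $z_i^B$ increases. All three coordinates stay positive through an angle $c/n$, so $A_B$ persists along this arc.

Hence $\Pr(A\cap A_B)\le Cn\sqrt t\,\Pr(A_B)$. Summing over $B$ and over $i,j,l$ gives at most $Cn^4\sqrt t=C/n$. The first claim and duality complete the proof. ■

From now on fix $\mu\in(0,1)$. Any $z>0$ determines $w=\mu e/z$, and hence $a$, $b$ and $d=w/z$ as above. Put

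$$E=\operatorname{span}(a,b),\qquad F=E^\perp,\qquad h_i=n\|\Pi_Ee_i\|^2 .$$

**Lemma 6.** *Very likely, $z=z(\mu)$ has the following properties.*

*(R1) $e^T(z+w)\le2n$, and each of $z$ and $w$ has at least $cn$ entries in $[c,C]$.*

*(R2) For a constant $c_2=c_2(\sigma)\in(0,1)$, the vector $\lambda$ has at least $c_2n$ entries $\ge c_2$ and at least $c_2n$ entries $\le1/c_2$. So does every positive vector that differs from $d$ in at most one entry.*

*(R3) Put $\varepsilon_1=c_2^4/32$. Then $\dim E=2$, and $\|v_J\|^2\ge c\|v\|^2$ for all $v\in E$ and all $|J|\ge\varepsilon_1n$.*

*(R4) $h_i\le C(1+z_i^2+w_i^2)/\delta^2$ for all $i$.*

**Proof.** By (2) and Lemma 5, at least $c_1n/2$ indices satisfy $z_i\le2\mu/c_1^2$, that is, $w_i\ge c_1^2/2$. By (7), at least half of them satisfy $w_i\le8/c_1$. With duality this proves (R1).

Since $d_i=\mu/z_i^2=w_i^2/\mu$, (R1) implies (R2) for $d$. The variance in (1) is at most the average of $4\min(1,\lambda_k^2)$, and at most the average of $4\min(1,\lambda_k^{-2})$. This gives (R2) for $\lambda$.

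Let $v=\alpha a+\beta b$ with $\alpha^2+\beta^2=1$. Discard the indices with $|a_i|+|b_i|>R:=16/\varepsilon_1$, of which there are at most $\varepsilon_1n/4$. The equation of the curve gives

$$z_iv_i=\alpha\delta a_i^2+(\alpha-\beta)a_i-\beta .$$

This polynomial in $a_i$ has a coefficient of absolute value at least $1/3$. So the part of $[-R,R]$ where its absolute value is at most $(1+R)\eta$ consists of at most two intervals of length at most $C\sqrt\eta$. To see this, interpolate at the endpoints and the midpoint of such an interval.

On the half $a_i\ge b_i$ of the curve, $u_i$ is a $2$-Lipschitz function of $a_i$. The other half is symmetric. Thus the remaining indices with $|v_i|\le\eta$ have $u_i$ in four intervals of length at most $C\sqrt\eta$. For a small constant $\eta$, Lemma 4 bounds their number by $\varepsilon_1n/4$, simultaneously for all $\alpha,\beta$.

Therefore $\|v_J\|^2\ge\eta^2\varepsilon_1n/2$ whenever $|J|\ge\varepsilon_1n$. Since $\|v\|^2\le Cn$ by Lemma 3, (R3) follows. The Gram matrix of $a,b$ is at least $cnI$, so $h_i\le C(a_i^2+b_i^2)$. This gives (R4). ■

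We call $z$ *regular* if it satisfies (R1)–(R4).

### 3.3. The matrix conditioned on a central point

Given $z$, a matrix $M$ with spectrum $\lambda$, and any positive diagonal matrix $D$, define a probability law on the orbit $\{OMO^T:O\in O(F)\}$ by

$$\mathbb E_Df=\frac{\int f(OMO^T)\det(D+OMO^T)\,dO}{\int\det(D+OMO^T)\,dO}.$$

The integrals are taken with respect to Haar measure on $O(F)$. Probabilities under this law are written $\Pr_D$.

**Lemma 7.** *Let $f(M,z)$ be bounded and continuous, and let $\bar f(M,z)=\mathbb E_Df(\cdot,z)$ with $D=\mu Z^{-2}$. Then $\mathbb Ef(M,z(\mu))=\mathbb E\bar f(M,z(\mu))$.*

**Proof.** The map $z\mapsto\delta(b-Ma)=\mu e/z-e-M(z-e)$ is a diffeomorphism from the positive orthant onto $\mathbb R^n$. Its Jacobian has absolute value $\det(D+M)$, and it sends $z(\mu)$ to $0$. Let $\chi_t$ be the density of $N(0,tI)$. A change of variables and dominated convergence give

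$$\mathbb Ef(M,z(\mu))=\lim_{t\to0}\int\mathbb E\big[f(M,z)\,\chi_t(\delta(b-Ma))\det(D+M)\big]\,dz .$$

For fixed $z$, conjugation by $O(F)$ preserves both the law of $M$ and the norm $\|b-Ma\|$. Averaging over this group shows that the integral is unchanged when $f$ is replaced by $\bar f$.

The function $\bar f$ is bounded, and it is continuous wherever $\dim E=2$. At $z(\mu)$ this condition holds almost surely. Indeed, $a\ne0$, and otherwise $b=\kappa a$ with $\kappa>0$. Such a line meets the curve only once, so $e$ would be an eigenvector of $M$. This has probability zero because $\Lambda$ is not scalar. Hence the limit formula also holds for $\bar f$. ■

In Lemmas 8–11, $z$ is regular, one orbit is fixed, and $M$ denotes the random element of that orbit. Put

$$G=(D+M)^{-1},\qquad H=(D^{-1}+M^{-1})^{-1}=DGM=MGD .$$

We have

$$GDG\preceq G,\qquad HD^{-1}H\preceq H . \tag{9}$$

Duality replaces $D$ by $D^{-1}$, exchanges $G$ and $H$, and sends $p$ to $e-p$. It preserves $\Pr_D$, because $\det(D^{-1}+M^{-1})=\det(D+M)/(\det D\det\Lambda)$.

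For $D=\operatorname{diag}(d)$ define

$$\omega_k=s_k(\lambda)\Big/\binom nk,\qquad\Phi_j(D)=\sum_{k=0}^n\omega_k\,s_{n-k+j}(d).$$

By Newton's inequalities, $(\Phi_j)$ is a convolution of two positive log-concave sequences. It is therefore log-concave. Duality sends $\Phi_j$ to $\Phi_{-j}/(\det D\det\Lambda)$.

**Lemma 8.** *If the diagonal of $D$ has the two counting properties in (R2), then*

$$\mathbb E_DG\preceq C\frac{\Phi_{-1}}{\Phi_0}I,\qquad\mathbb E_DH\preceq C\frac{\Phi_1}{\Phi_0}I .$$

**Proof.** By duality it suffices to treat $G$. Call $k$ *central* if $\varepsilon_1n\le k\le(1-\varepsilon_1)n$.

*Step 1: only central terms matter.* For a positive vector, $(l+1)s_{l+1}/s_l$ is at least the sum of its $n-l$ smallest entries. Apply this to $\lambda$, to $d$, and to their reciprocals. For both $\lambda$ and $d$, and for $l\le c_2n/2$, we obtain

$$\frac{s_{l+1}}{s_l}\ge\frac{c_2^2n}{2(l+1)},\qquad\frac{s_{n-l-1}}{s_{n-l}}\ge\frac{c_2^2n}{2(l+1)} .$$

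Let $j\in\{-1,0\}$, and let $k$ be at distance $l\le2\varepsilon_1n$ from $0$ or from $n$. Moving $k$ one place towards the middle multiplies a nonzero term of $\Phi_j$ by at least $c_2^4n/(4(l+2))\ge2$. Hence every noncentral term is at most $2^{1-\varepsilon_1n}\Phi_j$.

*Step 2: averaged exterior powers.* Let $R_k=\int\wedge^k(OMO^T)\,dO$. Use the decomposition

$$\wedge^k\mathbb R^n=\bigoplus_{j=0}^2\wedge^jE\otimes\wedge^{k-j}F,$$

omitting zero summands. The operator $R_k$ commutes with the sign changes and permutations of an orthonormal basis of $F$. So $R_k=\bigoplus_jA_j\otimes I$, where $A_j\succeq0$ acts on $\wedge^jE$. Taking traces gives

$$\sum_j\binom{n-2}{k-j}\operatorname{tr}A_j=\binom nk\omega_k .$$

The nonzero ratios $\binom{n-2}{k-j}/\binom nk$ lie in $[n^{-2},1]$, and they are at least $c$ for central $k$. Thus $\sum_j\operatorname{tr}A_j\ge\omega_k$, and

$$R_k\preceq n^2\omega_kI\ \text{ for all }k,\qquad R_k\preceq C\omega_kI\ \text{ for central }k. \tag{10}$$

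Let $|B|=k$ be central. Choose an orthonormal basis $f_1,f_2$ of $E$ that diagonalizes the form $\|v_B\|^2$, with values $t_1,t_2$. By (R3), applied to $B$ and to $B^c$, we have $t_1,t_2\in[c,1-c]$. The vectors $g_l=(f_l)_B/\sqrt{t_l}$, extended by zero, are orthonormal in $\mathbb R^B$. They can be written as

$$g_l=\sqrt{t_l}\,f_l+\sqrt{1-t_l}\,f_l',$$

with $f_1',f_2'$ orthonormal in $F$. Complete them to an orthonormal basis $g_1,\dots,g_k$ of $\mathbb R^B$. The added vectors are orthogonal to $f_1,f_2,f_1',f_2'$.

Expanding $g_1\wedge\dots\wedge g_k$ now gives four terms. Their factors over $E$ are $1$, $f_1$, $f_2$ and $f_1\wedge f_2$. Their factors over $F$ are orthonormal, and their squared coefficients are at least $c^2$. Hence the diagonal entry of $R_k$ indexed by $B$ satisfies

$$(R_k)_{BB}\ge c^2\sum_j\operatorname{tr}A_j\ge c^2\omega_k . \tag{11}$$

*Step 3: the two integrals.* Expansion in principal minors, (11) and Step 1 give

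$$\int\det(D+OMO^T)\,dO=\sum_B(R_{|B|})_{BB}\prod_{i\notin B}d_i\ge c\,\Phi_0 .$$

More generally, for $A\succeq0$ we have $\det(A+M)=\sum_k\operatorname{tr}(A^{[k]}\wedge^kM)$, where $A^{[k]}$ is $\wedge^{n-k}A$ transported to $\wedge^k\mathbb R^n$ by the Hodge isometry. The operator $A^{[k]}$ is increasing in $A$. For a unit vector $r$, the difference $(D+rr^T)^{[k]}-D^{[k]}$ is therefore positive semidefinite. Its trace is

$$\sum_ir_i^2\,s_{n-k-1}\big((d_l)_{l\ne i}\big)\le s_{n-k-1}(d).$$

Finally, $\det(D+M)\,r^TGr=\det(D+rr^T+M)-\det(D+M)$. By (10) and Step 1, the Haar average of this quantity is at most $C\Phi_{-1}$. Dividing the two estimates proves the lemma. ■

**Lemma 9.** *Let $D=\mu Z^{-2}$ and $\gamma=\sqrt{\Phi_1(D)/\Phi_{-1}(D)}$. Then $c\mu\le\gamma\le C/\mu$. For every $D'=D+te_ie_i^T$ with $0\le t\le\gamma$, the corresponding matrices satisfy*

$$\mathbb E_{D'}G'\preceq(C/\gamma)I,\qquad\mathbb E_{D'}H'\preceq C\gamma I .$$

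**Proof.** Write $\Phi_j=\Phi_j(D)$. Log-concavity gives

$$\Phi_1/\Phi_0\le\gamma\le\Phi_0/\Phi_{-1}\le\Phi_{-1}/\Phi_{-2}.$$

Also $\Phi_j\le\Phi_j(D')\le\Phi_j+\gamma\Phi_{j-1}$. Hence $\Phi_{-1}(D')\le2\Phi_0/\gamma$ and $\Phi_1(D')\le2\gamma\Phi_0$. Lemma 8 gives the two matrix bounds.

By (R1), $1/d_i=\mu/w_i^2\ge c\mu$ for all but $\varepsilon_1n/2$ indices. The first inequality of Step 1, applied to $e/d$, then gives $s_{l-1}(d)\ge c\mu\,s_l(d)$ for central $l$. So $\Phi_{-1}\ge c\mu\Phi_0$, and $\gamma\le C/\mu$. Duality sends $\gamma$ to $1/\gamma$ and yields the lower bound. ■

### 3.4. The speed of the path

Put $\ell=\lceil4\log_2n\rceil+8$. For any positive $D=\operatorname{diag}(d)$, let $x=G\sqrt d$ and $y=Mx$. Then

$$y+Dx=\sqrt d,\qquad p=\sqrt d\,x,\qquad e-p=y/\sqrt d, \tag{12}$$

where $p$ is given by the matrix expression in (3). The next lemma says that $x$ and $-y$ are unlikely to point in the same prescribed direction.

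**Lemma 10.** *There is an absolute constant $\eta>0$ with the following property. Fix a positive diagonal matrix $D$, a subspace $K\subseteq F$ of dimension $k\ge\ell-1$, and a nonzero $v\in K$. With $\Pr_D$-probability at least $1-n^{-4}$, all $t>0$ and $\xi\in\mathbb R$ satisfy*

$$\eta\,|\xi|\,\|v\|\le\|t\,\Pi_Kx-\xi v\|+\|t^{-1}\Pi_Ky+\xi v\| .$$

**Proof.** Assume $\|v\|=1$. Call $M$ *bad* if some positive multiple of $\Pi_Kx$ and some positive multiple of $-\Pi_Ky$ are both within $\eta$ of $v$. We show that this has conditional probability at most $2^{-k}$ on each orbit of $O(K)$. Applying the result to $v$ and to $-v$ proves the lemma.

Suppose that $M$ and $M'=OMO^T$ are both bad, with $O\in O(K)$, and let $x',y'$ belong to $M'$. Since $Oy=M'Ox$,

$$0\le\langle Ox-x',Oy-y'\rangle=\langle x-x',y-y'\rangle+\langle(I-O)x,y'\rangle+\langle(I-O)y,x'\rangle .$$

By (12), the first term on the right equals $-(x-x')^TD(x-x')\le0$. So one of the other two terms is nonnegative. These involve only components in $K$. Badness therefore gives $\langle(I-O)v,v\rangle\le2(2\eta+\eta^2)$, and hence $\|Ov-v\|^2\le12\eta$. Thus the bad part of the orbit has Haar measure at most $(C_0\sqrt\eta)^{k-1}$, with $C_0$ absolute.

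It remains to bound the density. We have

$$\det(D+OMO^T)=\sum_j\big\|(D^{[j]})^{1/2}(\wedge^jO)(\wedge^jM)^{1/2}\big\|_{\mathrm{Frob}}^2 .$$

This is a sum of squares of linear combinations of the minors of $O|_K$, including the empty minor. These minors span a translation invariant space of functions on $O(K)$, of dimension at most $4^k$. The sum of the squares of an orthonormal basis of such a space is constant and equals its dimension. So every $f$ in the space satisfies $f^2\le4^k\int f^2$.

The conditional density is therefore at most $4^k$. Choose $\eta$ with $C_0\sqrt\eta\le1/64$. ■

**Lemma 11.** *For $D=\mu Z^{-2}$ and every $i$, we have $\mathbb E_D|p_i|\le C\sqrt\ell/\delta$.*

**Proof.** By duality assume $d_i\le\gamma$. Divide $D$ and $M$ by $\gamma$, which changes neither $p$ nor $\Pr_D$. Now $d_j=w_j/(\gamma z_j)$, $d_i\le1$, and both matrix bounds of Lemma 9 read $CI$.

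*Step 1: weights.* Let $\nu_j=d_j/(1+d_j)^2\le1/4$ and $m=\sum_j\nu_j$. Since $\nu_j\le\min(d_j,1/d_j)$,

$$\nu_j(z_j^2+w_j^2)\le\mu/\gamma+\mu\gamma .$$

By (R1) and $c\mu\le\gamma\le C/\mu$, at least $cn$ indices have $\nu_j\ge c\mu/\gamma$, and at least $cn$ have $\nu_j\ge c\mu\gamma$. So the right side is at most $Cm/n$. With (R4), this gives

$$\sum_j\nu_jh_j\le Cm/\delta^2,\qquad d_ih_i\le4\nu_ih_i\le C/\delta^2 . \tag{13}$$

*Step 2: change of the $i$th entry.* Let $D'$ be $D$ with $d_i$ replaced by $1$, and mark the quantities belonging to $D'$ by primes. By Cramer's rule,

$$\det(D+M)\,x_i=\det(D'+M)\,(G'\sqrt d)_i .$$

Moreover $|(G'\sqrt d)_i-x_i'|\le G'_{ii}\le1$. The ratio of the Haar averages of $\det(D'+M)$ and $\det(D+M)$ is $1+(1-d_i)\mathbb E_DG_{ii}\le C$. Therefore

$$\mathbb E_D|p_i|\le C\sqrt{d_i}\,\big(1+\mathbb E_{D'}|x_i'|\big).$$

In view of (13), it suffices to prove

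$$\mathbb E_{D'}\,x_i'^2\le C(h_i+\ell/\delta^2). \tag{14}$$

*Step 3: two averaged bounds.* Let $r=\sqrt{d'}/(e+d')$ and $m'=\sum_{j\ne i}\nu_j$, so that $\|r\|^2=m'+1/4$. From $(D'+M)(x'-r)=r-Mr$ we get

$$D'^{1/2}(x'-r)=D'^{1/2}G'r-D'^{-1/2}H'r .$$

Put $W=\|D'^{1/2}(x'-r)\|^2$. By (9) and Lemma 9, $\mathbb E_{D'}W\le C(m'+1)$. Since $|x_i'|\le1+\sqrt W$, this proves (14) when $m'\le\ell$.

Assume $m'>\ell$. Using $y'=r-D'(x'-r)$ and $\nu_j(1+d_j^2)\le d_j$, we find

$$\mathbb E_{D'}\sum_{j\ne i}\nu_j(x_j'^2+y_j'^2)\le m'+2\,\mathbb E_{D'}W\le Cm' . \tag{15}$$

Next let $\rho=(\|\Pi_Ex'\|^2+\|\Pi_Ey'\|^2)/n$. We have $x'=G'D'^{1/2}e$ and $y'=H'D'^{-1/2}e$. For any vector $f$, (9) gives $(f^Tx')^2\le nf^TG'f$ and $(f^Ty')^2\le nf^TH'f$. Summing over an orthonormal basis of $E$ yields

$$\mathbb E_{D'}\rho\le C,\qquad(\Pi_Ex')_j^2+(\Pi_Ey')_j^2\le h_j\rho\quad\text{for all }j. \tag{16}$$

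*Step 4: comparison with a block.* Let $|J|=\ell$ with $i\notin J$, and put $S=J\cup\{i\}$ and $K=\Pi_F\mathbb R^S$. By (R3) applied to $S^c$, the restriction of $\Pi_F$ to $\mathbb R^S$ has smallest singular value at least $c$. Its adjoint is the map $K\to\mathbb R^S$, $v\mapsto v_S$, which thus has an inverse of norm at most $C$.

Let $v\in K$ satisfy $v_S=(e_i)_S$, so that $\|v\|\ge1$. Since $(\Pi_Kx')_S=(x'-\Pi_Ex')_S$ and $y_i'=1-x_i'$,

$$\|\Pi_Kx'-x_i'v\|\le C\big(\|x_J'\|+\|(\Pi_Ex')_S\|\big),$$

$$\|\Pi_Ky'+x_i'v\|\le C\big(1+\|y_J'\|+\|(\Pi_Ey')_S\|\big).$$

Apply Lemma 10 to $D'$, with $t=1$ and $\xi=x_i'$. Except with probability $n^{-4}$,

$$x_i'^2\le C\Big(1+h_i\rho+\sum_{j\in J}X_j\Big),\qquad X_j:=x_j'^2+y_j'^2+h_j\rho . \tag{17}$$

*Step 5: averaging over blocks.* Sort the indices $j\ne i$ by decreasing $\nu_j$. Cut them into consecutive blocks $J_1,J_2,\dots$ of size $\ell$, leaving fewer than $\ell$ indices over. Let $\pi_k=\min_{j\in J_k}\nu_j$. Each $\ell\pi_k$ bounds the total weight of the following block, or of the leftover indices. Hence

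$$\ell\sum_k\pi_k\ge m'-\ell/4\ge m'/2 .$$

Average (17) over the blocks with weights $\pi_k$. Except with probability $n^{-3}$,

$$x_i'^2\le C\Big(1+h_i\rho+\frac{2\ell}{m'}\sum_{j\ne i}\nu_jX_j\Big).$$

On the exceptional event we use $x_i'^2=p_i'^2\le n$. Taking expectations and using (13), (15), (16) and $m\le2m'$, we obtain (14). ■

**Proposition 12.** *Under (1), for $n\ge2$ and $0<\mu<1$,*

$$\mathbb E\|p(\mu)\|_\infty\le\frac{C\log^{5/2}n\,\log(n/\mu)}{1-\mu}.$$

**Proof.** Since $\|p\|\le\sqrt n$, we may assume that $n$ is large. By Lemmas 6 and 7, it suffices to bound $\mathbb E_D\|p\|_\infty$ for regular $z$ and $D=\mu Z^{-2}$.

By (R1), $\mu/(4n^2)\le d_i\le4n^2/\mu$. Split the indices into $O(\log(n/\mu))$ classes, in each of which the $d_i$ differ by a factor of at most two.

For $|J|=\ell$ and $i\notin J$, let $K=F\cap\mathbb R^{J\cup\{i\}}$. Say that $J$ *covers* $i$ if $\|\Pi_Ke_i\|^2\ge1/2$. The subspace $K$ has codimension at most two in $\mathbb R^{J\cup\{i\}}$. So in any set of $\ell+1$ indices, at most four fail to be covered by the other $\ell$.

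By averaging over subsets of size $\ell+1$, every set of more than $\ell$ indices contains a block $J$ that covers at least half of its other members. Within each class, repeatedly remove such a block together with the indices it covers, until at most $\ell$ indices remain. Let $J^*$ consist of all the chosen blocks and all the remaining indices. This set depends only on $z$, and

$$|J^*|\le C\ell\log n\,\log(n/\mu).$$

Each $i\notin J^*$ is covered by a block $J\subseteq J^*$ from its own class. Apply Lemma 10 with $v=\Pi_Ke_i$, $t=\sqrt{d_i}$ and $\xi=p_i$. By (12),

$$\|t\,\Pi_Kx-p_iv\|\le\sqrt2\,\|p_J\|,\qquad\|t^{-1}\Pi_Ky+p_iv\|\le1+\sqrt2\,\|(e-p)_J\| .$$

A union bound over $i$ shows that, except with probability $n^{-3}$,

$$\|p\|_\infty\le C\Big(\ell+\sum_{j\in J^*}|p_j|\Big).$$

Lemma 11 completes the proof. ■

We can now prove the main result.

**Theorem 13.** *Let $n\ge2$, let $M$ and $q$ follow the model (1), and start the algorithm at $z=e$, $\mu=1$. There is a constant $C$, depending only on $\sigma$, such that:*

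*(i) For $0<\epsilon<1$, the expected number of iterations until the algorithm stops or $\mu\le\epsilon$ is at most $C\log^{5/2}n\,\log^2(n/\epsilon)$.*

*(ii) For every $t>0$, with probability at least $1-C/t-C/n$, the algorithm returns the exact solution within $t\log^{9/2}n$ iterations.*

**Proof.** Use (4) on $[1-1/n,1]$, and integrate Proposition 12 over the rest of $[\epsilon,1]$. This gives

$$\mathbb E\,\Gamma(\epsilon,1)\le C\log^{5/2}n\,\log^2(n/\epsilon).$$

Theorem 2(i) now yields (i). By Lemma 5 and Theorem 2(ii), with probability at least $1-C/n$ the algorithm has stopped by the time $\mu\le n^{-22}/4$. Markov's inequality, applied to (i) with this value of $\epsilon$, yields (ii). ■

**Corollary 14.** *In the setting of Theorem 13 with $\sigma$ fixed, with probability $1-O(1/\sqrt{\log n})$ the exact solution is found in $O(\log^5n)$ iterations, $O(\log^7n)$ linear systems and $O(n^3\log^5n)$ arithmetic operations.*

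**Proof.** Take $t=\sqrt{\log n}$. An iteration factors two matrices and solves $O(\log^2n)$ systems with them. ■

A linear system can be solved in arithmetic depth $O(\log^2n)$ with polynomially many processors [6]. On the event of Corollary 14, the whole computation therefore has polylogarithmic parallel depth.

## 4. Examples

**Example 15.** Let $n$ be even. Let half of the eigenvalues lie anywhere in $(0,1/2]$ and the other half anywhere in $[2,\infty)$. The variance condition in (1) holds with $\sigma=1/3$. Theorem 13 therefore gives the same bound for all these spectra, whatever their condition numbers.

**Example 16.** Let $M=X^TX/n$, where $X$ is an $n\times n$ standard Gaussian matrix, and let $q=e-Me$. Given the eigenvalues, the eigenvectors are Haar distributed. By the Marchenko–Pastur law, the variance in (1) converges in probability to a positive constant. So the bounds of Corollary 14 hold with probability tending to one.

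Since our bounds do not involve the condition number, they pass to linear programming. The following problem is a case of Todd's model [18].

**Corollary 17.** *Fix $\alpha\in(0,1/2]$. Let $A$ be a $k\times n$ standard Gaussian matrix with $\alpha n\le k\le(1-\alpha)n$, and consider*

$$\min\{e^Tz:\ Az=Ae,\ z\ge0\}.$$

*Run the steps of the algorithm from $(e,1)$, with the equation $w'=Mz'+q$ replaced by $z'-e\in\ker A$ and $w'-e\in\operatorname{im}A^T$. For $0<\epsilon<1$, the expected number of iterations needed to reach a feasible primal–dual pair with gap at most $\epsilon$ is at most $C_\alpha\log^{5/2}n\,\log^2(n/\epsilon)$.*

**Proof.** Let $P=\Pi_{\ker A}$ and $M_t=tP+t^{-1}(I-P)$. For $t\le1/2$, this matrix follows (1) with $\sigma$ depending only on $\alpha$. Its transform $Q_t$ tends to $2P-I$ as $t\to0$.

For fixed $\mu$, the central point and the vector $p$ are determined by $zw=\mu e$, $z>0$, and

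$$z-w=Q_t(z+w-2e),\qquad zp-w(e-p)=Q_t\big(zp+w(e-p)\big).$$

They remain in a compact set by (3) and (7). The limiting equations have a unique solution, namely the central point of the linear program and its logarithmic derivative. So Proposition 12 passes to the limit by Fatou's lemma.

In the modified step (5), $\xi'$ is an affine function of $\psi_\theta(\xi)$ whose linear part is an orthogonal projector. Lemma 1 and Theorem 2(i) therefore hold with the same proofs. Apply them with the target $\mu=\epsilon/(2n)$. ■

## Conclusion

For symmetric positive definite complementarity problems with a centered start, the method above needs at most $O(\sqrt n\,L)$ linear systems. If $q=e-Me$, the eigenvectors are uniformly random and the spectrum satisfies the variance condition in (1), then with probability tending to one it needs only polylogarithmically many to find the exact solution. We have not optimized the powers of $\log n$ or the dependence on $\sigma$. We make no claim of an improved bound for arbitrary $q$, or for spectra whose variance tends to zero.
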